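# How Many Parameters of a Log-Concave Exponential Family Can Truncation Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Wibisono and Zampetakis [11] learn log-concave exponential families from truncated samples, provided that the sufficient statistics are polynomials of bounded degree. Without this proviso, truncation can make some parameters unidentifiable. We determine how many.

Consider a $k$-parameter family that is log-concave, with Fisher information bounded above and below, on a ball of constant radius around the true parameter. We prove that a survival set of mass $\alpha$ hides $O(\alpha^{-2})$ parameters, whatever the sufficient statistics and the dimension. For small $\alpha$, we construct a family in which a halfspace hides $\Omega(\min\{k,\alpha^{-2}\})$ parameters. If the negative log-density has condition number at most $\kappa$, where $\kappa\ge6$, the worst case for small $\alpha$ is of order exactly $\min\{k,\ \kappa\log^2(1+1/(\alpha\sqrt\kappa))\}$.

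It follows that a dimension-free number of *untruncated* samples repairs any truncation. Given a bounded parameter ball, a membership oracle and a sampling oracle, we reach error $\epsilon$ in expected polynomial time from $\widetilde O(k/(\alpha\epsilon)^2)$ truncated samples and $O(\min\{k,\alpha^{-2}\}/\epsilon^2)$ untruncated ones. For small $\alpha$ and $\epsilon$, the second number is optimal up to a constant, even with unlimited truncated data.

## 1 Introduction

A sample is *truncated* if it is recorded only when it falls in a survival set $S$. Estimating the original distribution then requires extrapolation, and the model must supply what the data cannot show. Daskalakis, Gouleakis, Tzamos and Zampetakis [4] proved that the Gaussian model does so efficiently for any $S$ of constant mass with a membership oracle. Lee, Wibisono and Zampetakis [11] extended this to exponential families with well-conditioned Fisher information, log-concave densities and polynomial sufficient statistics.

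The last assumption excludes gamma and Dirichlet distributions of unknown shape, as well as hinge-loss Markov random fields [1]. It enters through the Carbery–Wright inequality [2], and [11, Appendix B] notes that another source of anti-concentration could replace it. This raises the question of how much extrapolation the other two assumptions provide by themselves.

They cannot identify everything. The densities proportional to $\exp(-x^2/2+\theta\max\{x,0\}^2)$ are log-concave for $\theta<1/2$, and they all have the same truncation to $\{x<0\}$. Independent copies of this example hide about $\log(1/\alpha)$ parameters behind a set of mass $\alpha$. Without log-concavity, a set of mass $1/2$ can hide all $k$ parameters.

In this work we show that *the worst case for log-concave families is of order $\alpha^{-2}$*. This is exponentially more than the product example hides, yet it does not grow with the number of parameters.

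### 1.1 Our Results

We study densities $p_\theta(x)\propto h(x)\exp(\theta^\top T(x))$ with $x\in\mathbb R^m$ and $\theta\in\Theta\subseteq\mathbb R^k$. A direction in parameter space is *hidden* if moving along it leaves the truncated distribution unchanged. The hidden directions form a subspace, whose dimension we call the number of hidden parameters. We keep three hypotheses from [11] and, in this section, treat their constants as fixed.

**Assumption I:** The covariance of $T$ is bounded above and below.

**Assumption II:** The densities in the family are log-concave.

**Assumption III:** The set $\Theta$ contains a ball around the true parameter $\theta^*$. This is the hypothesis of [11, Claim 1].

We assume nothing about the form of $T$. Let $\kappa\in[1,\infty]$ bound the condition number of $-\log p_{\theta^*}$ as a function of $x$. The value $\kappa=\infty$ is always allowed. Define
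$$\omega(\alpha,\kappa)=\sqrt\kappa\,\log\Big(1+\frac1{\alpha\sqrt\kappa}\Big),\qquad \omega(\alpha,\infty)=\frac1\alpha .$$

**Informal Theorem 1.1** (see Theorem 3.1)**.** Under Assumptions I–III, after truncation to any set of mass at least $\alpha$, all but $O(\omega^2)$ eigenvalues of the Fisher information are $\Omega(\alpha^2)$. In particular, $O(\omega^2)$ parameters are hidden. For small $\alpha$ and every $\kappa\ge6$, there is a family in which a halfspace hides $\Omega(\min\{k,\omega^2\})$ parameters.

The theorem has three consequences.

▷ *A small unbiased sample suffices.* When $\Theta$ is a bounded ball and the oracles of [11] are available, $O(\min\{k,\omega^2\}/\epsilon^2)$ untruncated samples and $\widetilde O(k/(\alpha\epsilon)^2)$ truncated samples give error $\epsilon$ (Theorem 3.3). For small $\alpha,\epsilon$ and $\kappa\ge6$, the first number is optimal. The second is then optimal up to logarithms, unless there are $\Omega(k/\epsilon^2)$ untruncated samples (Theorem 3.2).

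▷ *Smoothness changes the answer exponentially.* The worst case moves from $\log^2(1/\alpha)$ at constant $\kappa\ge 6$ to $\alpha^{-2}$ at $\kappa\ge\alpha^{-2}$.

▷ *The degree matters in few directions.* For polynomial statistics of degree $d$, [11, Lemma 3.2] bounds the truncated Fisher information below by $(\alpha/O(d))^{2d}$. Outside $O(\alpha^{-2})$ directions this improves to $\Omega(\alpha^2)$, uniformly in $d$.

**Technical Contributions.** The analysis in [11] uses log-concavity at one parameter at a time. We use it at all parameters of a ball at once, which bounds the curvature of the whole vector $T$ by that of the scalar function $-\log p_{\theta^*}$. From this we derive an anti-concentration inequality for $T$ (Theorem 3.5). The inequality can be vacuous for a single statistic, but it becomes effective for many statistics together. The matching example places $S$ behind a steep rise in the negative log-density, whose curvature lets many statistics flatten at the same place.

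### 1.2 Related Work

The closest work is [11], which builds on [4]. Karatapanis, Kontonis and Tzamos [8] make the running time and the number of oracle calls polynomial in $1/\alpha$. Lee, Mehrotra and Zampetakis [10] allow unknown survival sets and retain polynomial statistics. Vári-Kakas and Wiedmer [17] treat unknown sets with algebraic boundary, and their exact-moment argument covers some non-polynomial models, such as gamma distributions. Daskalakis, Kontonis, Tzamos and Zampetakis [5] extrapolate smooth log-densities through Taylor approximation. These works give conditions under which learning succeeds. To our knowledge, no earlier result gives a dimension-free bound on the loss of identifiability for arbitrary sufficient statistics.

We prove our inequality by localization [12, 7], as was done for polynomials in [2, 13]. For linear maps it reduces to a small-ball estimate of Latała [9] and Guédon [6]. Maps whose curvature is controlled by a convex function are the delta-convex mappings of Veselý and Zajíček [18]. Combining samples with different selection biases is classical [16]. Using a few trusted samples to resolve what a large untrusted sample leaves open is the idea of semi-verified learning [3].

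## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(\theta,\rho)$ for a closed ball, and $\|F\|_2=(\mathbb E|F|^2)^{1/2}$. Logarithms are natural. The function $\omega$ is increasing in $\kappa$ and satisfies
$$\log(1+1/\alpha)\le\omega(\alpha,\kappa)\le1/\alpha,\qquad \omega(\alpha/2,\kappa)\le2\,\omega(\alpha,\kappa).\tag{1}$$

**Exponential Families.** Let $p_\theta(x)=h(x)\exp(\theta^\top T(x)-A(\theta))$ be Lebesgue densities. We take $\Theta$ to be a convex subset of the interior of $\{A<\infty\}$. Then $\nabla A(\theta)=\mathbb E_{p_\theta}T$ and $\nabla^2A(\theta)=\mathrm{Cov}_{p_\theta}[T]$. For log-concave families we discard a null set and assume that $\mathcal X=\{h>0\}$ is open and convex.

**Truncated Distributions.** The densities $p^S_\theta=p_\theta\mathbf 1_S/p_\theta(S)$ form an exponential family with convex log-partition function $A_S(\theta)=A(\theta)+\log p_\theta(S)$. Write $\Sigma_S=\mathrm{Cov}_{p^S_{\theta^*}}[T]$. We have $p^S_{\theta^*+u}=p^S_{\theta^*}$ exactly when $u^\top T$ is almost everywhere constant on $S\cap\mathcal X$. Thus the hidden subspace is $\ker\Sigma_S$.

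**Condition Number.** A convex function $V$ on $\mathcal X$ has *condition number at most* $\kappa<\infty$ if $V-Q$ and $\kappa Q-V$ are convex for some positive definite quadratic form $Q$. Every convex function has condition number at most $\infty$.

**Controlled Maps.** Following [18], a map $F:\mathcal X\to\mathbb R^k$ is *controlled by* $V$ if $V+u^\top F$ is convex whenever $|u|\le1$. Such a map is continuous. Control is preserved by restricting to a line and by adding a convex function to $V$.

**Oracles.** A membership oracle returns $\mathbf 1\{x\in S\}$. A sampling oracle returns an exact draw from $p_\theta$ for a requested $\theta\in\Theta$. Oracle calls and evaluations of $T$ have unit cost.

## 3 Hidden Parameters and Their Recovery

**Problem Setup.** The set $S$ is measurable and $p_{\theta^*}(S)\ge\alpha>0$. The function $V=-\log p_{\theta^*}$ has condition number at most $\kappa\in[1,\infty]$, and we write $\omega=\omega(\alpha,\kappa)$. An estimator receives $n$ samples from $p^S_{\theta^*}$ and $n'$ samples from $p_{\theta^*}$, all independent.

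**Assumption A0** (Interior Parameter)**.** $B(\theta^*,\rho)\subseteq\Theta$ for some $\rho>0$.

**Assumption A1** (Bounded Fisher Information)**.** $\lambda I\preceq\mathrm{Cov}_{p_\theta}[T]\preceq LI$ for all $\theta\in\Theta$, where $\lambda>0$.

**Assumption A2** (Log-Concavity)**.** $p_\theta$ is log-concave for all $\theta\in\Theta$.

Our lower bounds use fixed constants. Call a family together with a set $S$ a *standard $(\alpha,\kappa)$-instance* if:

- $\Theta=B(0,1)$, A2 holds, and A1 holds with $L=1$ and an absolute constant $\lambda=\lambda_0$ fixed in Appendix B;
- for every $\theta\in\Theta$, we have $p_\theta(S)\ge\alpha$, and $-\log p_\theta$ has condition number at most $\kappa$.

In a standard instance the true parameter ranges over $B(0,1/2)$, so A0 holds with $\rho=1/2$.

**Main Results.**

**Theorem 3.1** (Main)**.** There are absolute constants $C_1,c_1,c_2,\alpha_0>0$ such that the following hold.

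(a) Under A0, A1 and A2, at most $C_1\omega^2/(\lambda\rho^2)$ eigenvalues of $\Sigma_S$ are less than or equal to $c_1\lambda\alpha^2$. In particular, $\dim\ker\Sigma_S\le C_1\omega^2/(\lambda\rho^2)$.

(b) For all $k\ge1$, $\alpha\le\alpha_0$ and $\kappa\in[6,\infty]$, there is a standard $(\alpha,\kappa)$-instance on $\mathbb R^{k+1}$ in which $S$ is a halfspace and $\dim\ker\Sigma_S\ge c_2\min\{k,\omega^2\}$.

**Theorem 3.2** (Sample Lower Bounds)**.** Let $\alpha\le\alpha_0$, $\kappa\in[6,\infty]$ and $\epsilon\le1/8$. Suppose an estimator that knows the family and $S$ has error at most $\epsilon$ with probability at least $0.9$, on every $k$-parameter standard $(\alpha,\kappa)$-instance and for every $\theta^*\in B(0,1/2)$. Then
$$n'\ge\frac{c_2\min\{k,\omega^2\}}{64\,\epsilon^2}\qquad\text{and}\qquad n'+3\alpha^2n\ge\frac{k}{64\,\epsilon^2}.$$

**Theorem 3.3** (Algorithm)**.** Assume A0, A1 and A2 with $\Theta=B(0,R)$, and treat $\lambda,L,\rho,R$ as known constants. Given $\alpha$, $\kappa$, $\epsilon\le1/2$ and both oracles, Algorithm 1

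- uses $n'=O(\min\{k,\omega^2\}/\epsilon^2)$ untruncated samples,
- uses $n=O\big(k(\alpha\epsilon)^{-2}\log^2\frac1{\alpha\epsilon}\big)$ truncated samples,
- runs in expected time $\mathrm{poly}(k,1/\alpha,1/\epsilon)$, and
- returns $\widehat\theta$ with $|\widehat\theta-\theta^*|\le\epsilon$ with probability at least $0.99$.

Section 3.1 gives the anti-concentration inequality, and Section 3.2 deduces Theorem 3.1(a). Section 3.3 constructs the examples behind the lower bounds. Section 3.4 analyzes the algorithm.

### 3.1 Anti-Concentration without Polynomials

The following observation is how we use log-concavity away from $\theta^*$.

**Lemma 3.4** (The Log-Density Controls the Statistics)**.** Assume A0 and A2. For every orthogonal projection $P$ and every $\tau\in\mathbb R^k$, the map $F=\rho P(T-\tau)$ is controlled by $V=-\log p_{\theta^*}$.

*Proof.* For $|u|\le1$, the function $V+u^\top F$ differs by a constant from $-\log p_{\theta^*-\rho Pu}$, which is convex. □

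**Theorem 3.5** (Anti-Concentration of Controlled Maps)**.** There is an absolute constant $C_0$ with the following property. Let $\mu$ be a probability measure with density $e^{-V}$ on an open convex set $\mathcal X\subseteq\mathbb R^m$, where $V$ is convex with condition number at most $\kappa\in[1,\infty]$. Let $F$ be controlled by $V$. If $\mu(|F|\le t)\ge a>0$, then
$$\|F\|_2\le C_0\Big(\frac ta+\omega(a,\kappa)\Big).$$

The proof is in Appendix A.

**Remark.** For $\kappa=\infty$ the theorem reads $\mu(|F|\le t)\le C_0(t+1)/\|F\|_2$. The term $t$ is what one expects of a linear map. The additional $1$ is the whole cost of nonlinearity, and it does not depend on the number of coordinates of $F$.

### 3.2 The Spectrum of the Truncated Fisher Information

Under A1, a block of $r$ statistics has norm of order at least $\sqrt r$. For large $r$ this exceeds the cost of nonlinearity.

*Proof of Theorem 3.1(a).* Set $c_1=1/(32C_0^2)$. Let $P$ project onto the span of the eigenvectors of $\Sigma_S$ with eigenvalue at most $c_1\lambda\alpha^2$, and let $r$ be its rank. Put $F=\rho P(T-\mathbb E_{p^S_{\theta^*}}T)$. Then
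$$\mathbb E_{p_{\theta^*}}|F|^2\ge\rho^2\lambda r,\qquad \mathbb E_{p^S_{\theta^*}}|F|^2\le c_1\alpha^2\rho^2\lambda r .$$
Let $t=\alpha\rho\sqrt{2c_1\lambda r}$. By Markov's inequality, the event $|F|\le t$ has probability at least $1/2$ under $p^S_{\theta^*}$, hence at least $\alpha/2$ under $p_{\theta^*}$. Lemma 3.4, Theorem 3.5 and (1) give
$$\rho\sqrt{\lambda r}\le C_0\Big(\frac{2t}\alpha+2\omega\Big)=\tfrac12\rho\sqrt{\lambda r}+2C_0\,\omega .$$
Therefore $r\le16C_0^2\,\omega^2/(\lambda\rho^2)$. □

### 3.3 Families That Hide Many Parameters

Fix $M\ge1$ and $g\ge1$, and put $w=M/\sqrt g$. Define an even convex function $U$ by
$$U(0)=U'(0)=0,\qquad U''(x)=1+g\,\mathbf 1\{M<|x|<M+w\}.$$
This is a Gaussian potential with two steep walls. Let $\psi$ vanish on $(-\infty,-M-w]$ and have derivative
$$\psi'(x)=\frac1{8M}\min\Big\{1,\ \frac{(M+w-|x|)_+}{w}\Big\}.$$
Thus $\psi$ is a ramp that bends only inside the walls.

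Let $r=\min\{k,\lfloor gM^4\rfloor\}$. For $(x,y)\in\mathbb R\times\mathbb R^k$, define
$$p_\theta(x,y)\propto\exp\Big(-U(x)-\frac{|y|^2}2+\psi(x)\sum_{j\le r}\theta_j\sin y_j+\sum_{j>r}\theta_jy_j\Big),\qquad S=\{x\le-M-w\}.\tag{2}$$
The first $r$ statistics vanish on $S$, so the first $r$ parameters are hidden.

**Lemma 3.6** (Properties of the Construction)**.** Let $\alpha_0=e^{-7}/\sqrt{2\pi}$. Then (2) is a standard $\big(\alpha_0e^{-3(M^2-1)}/\sqrt g,\ 6g\big)$-instance.

The proof is in Appendix B.1.

*Proof of Theorem 3.1(b).* Choose
$$\sqrt g=\min\{\sqrt{\kappa/6},\ \alpha_0/\alpha\},\qquad M^2=1+\tfrac13\log\frac{\alpha_0}{\alpha\sqrt g}.$$
Both are at least $1$, and Lemma 3.6 gives a standard $(\alpha,\kappa)$-instance.

If $\sqrt g=\alpha_0/\alpha$, then $M^2\sqrt g\ge\alpha_0\,\omega$ by (1). Otherwise $g=\kappa/6$, and
$$\log\Big(1+\frac1{\alpha\sqrt\kappa}\Big)\le\log\frac2{\alpha_0}+\log\frac{\alpha_0}{\alpha\sqrt g}=O(M^2).$$
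In both cases $\lfloor gM^4\rfloor\ge gM^4/2=\Omega(\omega^2)$. □

A second family shows that the eigenvalue threshold $\alpha^2$ is also sharp.

**Lemma 3.7** (All Eigenvalues Can Be Small)**.** For $\alpha\le1/3$, the family
$$p_\theta(x,y)\propto\exp\big(-x^2/2-|y|^2/2+x\,\theta^\top y/2\big),\qquad S=\{|x|\le3\alpha\},$$
is a standard $(\alpha,3)$-instance, and $\mathrm{Cov}_{p^S_\theta}[T]\preceq3\alpha^2I$ for all $\theta\in\Theta$.

The proof is in Appendix B.2.

*Proof of Theorem 3.2.* We use Assouad's hypercube argument. Consider a standard instance in which each of the first $j$ statistics has truncated variance at most $s$ throughout $\Theta$. Draw $\theta^*$ uniformly from $\{\pm4\epsilon/\sqrt j\}^j\times\{0\}^{k-j}\subseteq B(0,1/2)$.

An estimate within $\epsilon$ of $\theta^*$ has at most $j/16$ wrong signs among the first $j$ coordinates. So the expected fraction of wrong signs is at most $1/16+1/10<1/4$. Hence some two adjacent vertices give data distributions at total variation distance above $1/2$. By Pinsker's inequality, their KL divergence exceeds $1/2$.

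The KL divergence of one sample is a Bregman divergence of $A$ or of $A_S$. For adjacent vertices the total is therefore at most $\frac12(n'+sn)(8\epsilon)^2/j$. It follows that $n'+sn\ge j/(64\epsilon^2)$.

Apply this to the instance of Theorem 3.1(b) with $(j,s)=(r,0)$, and to Lemma 3.7 with $(j,s)=(k,3\alpha^2)$. □

**Remark.** Log-concavity at $\theta^*$ alone gives no bound. In (2), take $r=k$, $U(x)=x^2/2$ and $\psi=\frac38\mathbf 1\{x\ge0\}$. The verification of A1 in Appendix B.1 still applies, and $p_0$ is the standard Gaussian. Yet the set $\{x<0\}$, of mass $1/2$ under $p_0$, hides every parameter.

### 3.4 Recovery from a Few Untruncated Samples

The algorithm uses the truncated data to find a low-dimensional affine subspace that passes near $\theta^*$. It spends the untruncated samples only inside that subspace. Here and in Appendix C, constants may depend on $\lambda,L,\rho,R$. Set
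$$r=\min\Big\{k,\Big\lfloor\frac{C_1\omega^2}{\lambda\rho^2}\Big\rfloor\Big\},\qquad\delta=c\,\alpha^2\epsilon^2,\qquad\Lambda=C\log\frac1\delta,\qquad N=\Big\lceil\frac{C'k\Lambda^2}\delta\Big\rceil,$$
where $c\le1$ is sufficiently small and $C,C'$ are sufficiently large.

---

**Algorithm 1** Estimation from Truncated and Untruncated Samples

**Input:** $3N$ truncated samples and $n'=\lceil64000\,Lr/(\lambda\epsilon)^2\rceil$ untruncated samples.

1. Let $\overline T$ be the mean of $T$ over the first $N$ truncated samples. Find $\theta_1$ that minimizes $f_1(\theta)=A_S(\theta)-\theta^\top\overline T$ over $\Theta$ to within $\delta/\Lambda$.
2. Pair the remaining truncated samples. Let $Y_i$ be the difference of the values of $T$ in pair $i$, and let $\widehat\Sigma=\frac1{2N}\sum_iY_iY_i^\top$. Let $E$ be spanned by eigenvectors for the $r$ smallest eigenvalues of $\widehat\Sigma$. If $r=0$, return $\theta_1$.
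3. Let $\overline T'$ be the mean of $T$ over the untruncated samples. Return $\widehat\theta$ that minimizes $f_2(\theta)=A(\theta)-\theta^\top\overline T'$ over $(\theta_1+E)\cap\Theta$ to within $\lambda\epsilon^2/16$.

---

As in [4, 11], we minimize by projected SGD with rejection sampling. The next three lemmas are proved in Appendix C.

**Lemma 3.8** (Optimization)**.** Steps 1 and 3 can be carried out in expected time $\mathrm{poly}(k,1/\alpha,1/\epsilon)$ without further data. Each fails with probability at most $0.002$.

**Lemma 3.9** (Fit on the Survival Set)**.** Let $u=\theta_1-\theta^*$. With probability at least $0.997$, Step 1 succeeds and $u^\top\Sigma_Su\le25\delta$.

**Lemma 3.10** (Empirical Spectrum)**.** With probability at least $0.999$, we have $\widehat\Sigma\succeq\frac12c_1\lambda\alpha^2P_{E^\perp}$.

*Proof of Theorem 3.3.* The matrix $\widehat\Sigma$ is independent of $u$ and has mean $\Sigma_S$. So $u^\top\widehat\Sigma u\le1000\,u^\top\Sigma_Su$ with probability at least $0.999$. Lemmas 3.9 and 3.10 then give
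$$|P_{E^\perp}u|^2\le\frac{50000\,\delta}{c_1\lambda\alpha^2}.$$
Let $\theta^\circ$ be the projection of $\theta^*$ onto $\theta_1+E$. For small enough $c$,
$$|\theta^\circ-\theta^*|=|P_{E^\perp}u|\le\min\{\rho,\ \lambda\epsilon/(8L)\}.$$
In particular $\theta^\circ\in\Theta$. If $r=0$, we are done.

Otherwise let $\xi'=\overline T'-\nabla A(\theta^*)$. This vector is independent of $E$, so $\mathbb E|P_E\xi'|^2\le Lr/n'$. Thus $|P_E\xi'|\le\lambda\epsilon/8$ with probability at least $0.999$, and then
$$|P_E\nabla f_2(\theta^\circ)|\le L|\theta^\circ-\theta^*|+|P_E\xi'|\le\lambda\epsilon/4 .$$
For $v=\widehat\theta-\theta^\circ\in E$, strong convexity gives
$$\frac\lambda2|v|^2\le\frac{\lambda\epsilon}4|v|+\frac{\lambda\epsilon^2}{16}.$$
Hence $|v|\le3\epsilon/4$ and $|\widehat\theta-\theta^*|\le\epsilon$. The failure probabilities sum to at most $0.008$. □

## 4 Discussion

Under A0–A2, polynomial statistics are needed to identify only $O(\alpha^{-2})$ of the parameters, and this count is attained. We have not determined whether the factor $\log^2(1/(\alpha\epsilon))$ in the number of truncated samples is necessary. The constants in Theorem 3.3, including the degree of the polynomial running time, depend on the radius of $\Theta$, whereas Theorem 3.1(a) needs no bound on that radius.

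Our bounds are dimension-free when $\lambda\rho^2$ is bounded below, so they do not give extrapolation of arbitrary log-concave densities. It remains open whether a dimension-free number of untruncated samples suffices when no membership oracle is available.

## A Proof of the Anti-Concentration Inequality

### A.1 The One-Dimensional Case

**Lemma A.1.** Let $\mu$ be a probability measure with log-concave density $f=e^{-V}$ on an open interval $I$, and let $F:I\to\mathbb R^k$ be controlled by $V$. Let $\kappa\in[1,\infty]$. If $\kappa<\infty$, assume also that, for some $q\ge0$, the function $V-qx^2/2$ is convex and $F$ is controlled by $\kappa qx^2/2$. If $\mu(|F|\le t)\ge a>0$, then $\|F\|_2\le C_0(t/a+\omega(a,\kappa))$ for an absolute constant $C_0$.

*Proof.* The statement is invariant under affine changes of $x$, which only change $q$. So assume that $\sup f=1$, with the supremum attained at $0$, or approached there if $0$ is an endpoint of $I$. Thus $V\ge0$ and $V(0)=0$. Write $\omega=\omega(a,\kappa)$.

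*Step 1: the density.* We claim that
$$\mu(V>v)\le e^{-v}\quad(v\ge0),\qquad |x|\le1+V(x)\quad(x\in I).\tag{3}$$
Convexity gives $f(x+y)\le f(x)f(y)$ for $x,y>0$, so $\mu((x,\infty))\le f(x)\,\mu((0,\infty))$. The analogous bound holds on the left, and together they give the first claim. For the second, put $v=V(x)$ and bound $V$ by its chord between $0$ and $x$:
$$1\ge|x|\int_0^1e^{-\tau v}\,d\tau\ge\frac{|x|}{1+v}.$$
It follows from (3) that $\|V\|_2\le\sqrt2$, $\|x\|_2\le3$ and $(1+|x|)f(x)\le2$.

If $\kappa<\infty$, we also have $V(x)\ge qx^2/2$. Since $\int f=1$, this forces $q\le2\pi$.

*Step 2: linear approximation.* The maps $V$ and $F$ are locally Lipschitz, have one-sided derivatives, and are differentiable off a countable set, which we ignore. Control means that
$$|F'(y)-F'(x)|\le V'(y)-V'(x)\qquad(x<y).$$
We choose a reference slope $b\in\mathbb R^k$.

- If $0\in I$, then $V'(0-)\le0\le V'(0+)$, so $|F'(0+)-F'(0-)|\le|V'(0+)|+|V'(0-)|$. Take $b$ on the segment between $F'(0-)$ and $F'(0+)$ with $|b-F'(0\pm)|\le|V'(0\pm)|$.
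- If $0$ is an endpoint, then $V'$ is monotone and bounded near $0$. So $F'$ and $F$ have limits there. Call them $b$ and $F(0)$.

In both cases,
$$D(x):=|F'(x)-b|\le|V'(x)|,\qquad\text{and hence}\qquad|F(x)-F(0)-bx|\le V(x).\tag{4}$$
If $\kappa<\infty$, then $F'$ is $\kappa q$-Lipschitz. So $D$ is $\kappa q$-Lipschitz with $D(0)=0$. Integrating $|(D^2)'|\le2\kappa q|V'|$ from $0$ gives
$$D(x)^2\le2\kappa q\,V(x).\tag{5}$$

Let $G=\{|F|\le t,\ V\le\log(2/a)\}$. By (3), $\mu(G)\ge a/2$. By (4), $\|F\|_2\le|F(0)|+3|b|+2$, and $|F(0)|\le t+|b||x|+V(x)$ for $x\in G$. With $s=|b|/2$, we obtain
$$\|F\|_2\le t+2+\log(2/a)+6s(1+|x|)\qquad\text{for every }x\in G.\tag{6}$$
By (1), $2+\log(2/a)=O(\omega)$. It therefore suffices to find $x\in G$ with $s(1+|x|)=O(t/a+\omega)$. We may assume $s>0$.

Let $x_+=\inf\{x>0:D(x)>s\}$ and $x_-=\sup\{x<0:D(x)>s\}$, with the values $+\infty$ and $-\infty$ for empty sets. Put $J=(x_-,x_+)\cap I$.

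*Step 3: the case $\mu(G\cap J)\ge a/4$.* On $J$, the scalar function $b^\top F/|b|$ has derivative at least $|b|-s=s$. So $G\cap J$ has Lebesgue measure at most $2t/s$. Since $(1+|x|)f\le2$,
$$\int_{G\cap J}s(1+|x|)\,d\mu\le4t .$$
Hence some $x\in G$ has $s(1+|x|)\le16t/a$.

*Step 4: the case $\mu(G\cap J)<a/4$.* After reflecting if necessary, $\mu(G\cap(x_+,\infty))\ge a/8$. By (4) and the monotonicity of $V'$, we have $V'\ge s$ to the right of $x_+$. Put
$$v=V(x_+),\qquad z=s(1+x_+).$$
Any $x\in G$ with $x>x_+$ satisfies $s(x-x_+)\le V(x)\le\log(2/a)$, so $s(1+x)\le z+\log(2/a)$. It remains to show that $z=O(\omega)$.

The slope bound gives $a/8\le\mu((x_+,\infty))\le e^{-v}/s$. Together with (3), this yields
$$z\le s(2+v)\le\frac8a(2+v)e^{-v}\le\frac{16}a\,e^{-v/2}.\tag{7}$$
If $a\sqrt\kappa\ge1$, which includes $\kappa=\infty$, then $\omega\ge1/(2a)$ and so $z\le32\,\omega$.

Now suppose $a\sqrt\kappa<1$. Then $\omega\ge\sqrt\kappa\log2$, so we may assume $z\ge16\sqrt\kappa$. By (7), $v\le2\log(1/(a\sqrt\kappa))$. By (5) and continuity, $s^2\le2\kappa qv$. Using $q\le2\pi$ and $qx_+^2\le2v$, we conclude that
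$$z=s+sx_+\le\sqrt{4\pi\kappa v}+2\sqrt\kappa\,v\le\sqrt\kappa\,(2+4v)=O(\omega).\qquad\square$$

### A.2 Proof of Theorem 3.5

We use the localization lemma of Lovász and Simonovits [12]; see also [7].

**Lemma A.2** (Localization)**.** Let $g_1,g_2$ be lower semicontinuous integrable functions on $\mathbb R^m$ with positive integrals. Then there are $x_0,x_1\in\mathbb R^m$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that, with $x_s=(1-s)x_0+sx_1$,
$$\int_0^1g_i(x_s)\,\ell(s)^{m-1}\,ds>0\qquad(i=1,2).$$

Suppose that Theorem 3.5 fails with the constant of Lemma A.1. By continuity, there are $t'>t$, $a'\in(0,a)$ and a finite $K$ with
$$C_0\big(t'/a'+\omega(a',\kappa)\big)<K<\|F\|_2 .$$
Let $\mathcal X_j$ be compact convex sets increasing to $\mathcal X$. Let $\chi_j=(1-\mathrm{dist}(\cdot,\mathcal X_j)/\eta_j)_+$, with $\eta_j>0$ so small that the support lies in $\mathcal X$. These functions are continuous and log-concave, and they tend to $1$ on $\mathcal X$. Define
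$$g_1=\big(\mathbf 1\{|F|<t'\}-a'\big)\chi_je^{-V},\qquad g_2=\big(|F|^2-K^2\big)\chi_je^{-V},$$
extended by zero. Both are lower semicontinuous and integrable. By dominated convergence and Fatou's lemma, both have positive integral for large $j$.

Lemma A.2 gives a probability measure $\nu$ on an open subinterval of $[0,1]$, with density $e^{-W(s)}\propto\ell(s)^{m-1}\chi_j(x_s)e^{-V(x_s)}$, such that
$$\nu(|F(x_s)|<t')>a',\qquad\mathbb E_\nu|F(x_s)|^2>K^2 .$$
The function $W(s)-V(x_s)$ is convex, so $W$ controls $s\mapsto F(x_s)$.

If $\kappa<\infty$, let $Q$ be the form in the definition of the condition number. Since $\kappa Q-V$ is convex, $\kappa Q$ controls $F$. Put $q=2Q(x_1-x_0)$. Then $W-qs^2/2$ is convex, and $\kappa qs^2/2$ controls $s\mapsto F(x_s)$.

Lemma A.1 therefore applies to $\nu$ and contradicts the choice of $K$. □

## B Verification of the Examples

We take $\lambda_0$ to be the smaller of the two absolute lower bounds on the covariance obtained below.

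### B.1 Proof of Lemma 3.6

Since $w\le M$ and $M\ge1$, we have $0\le\psi\le3/8$ and $|\psi'|\le1/8$. Also $\psi\ge1/8$ on $[0,\infty)$. Inside the walls $|\psi''|=\sqrt g/(8M^2)$, and elsewhere $\psi''=0$. As $\sqrt r\le M^2\sqrt g$, this gives $\sqrt r\,|\psi''|\le U''/8$. Fix $|\theta|\le1$.

*Log-concavity and condition number.* All functions involved have Lipschitz gradients, so it suffices to bound second derivatives almost everywhere on lines. In direction $(\xi,\eta)\in\mathbb R\times\mathbb R^k$, the second derivative of $\psi(x)\sum_{j\le r}\theta_j\sin y_j$ has absolute value at most
$$\sqrt r\,|\psi''|\,\xi^2+2|\psi'||\xi||\eta|+\psi|\eta|^2\le\tfrac12\big(U''\xi^2+|\eta|^2\big).$$
So the Hessian of $-\log p_\theta$ lies between $\frac12I$ and $\frac32(1+g)I$. This proves A2, with condition number at most $3(1+g)\le6g$.

*Fisher information.* The coordinates $y_j$ with $j>r$ are Gaussians of variance $1$, independent of all other coordinates. It suffices to treat the first $r$ statistics.

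Given $x$, the coordinates $y_1,\dots,y_r$ are independent. Each is a standard Gaussian tilted by $e^{\tau_j\sin y}$, where $\tau_j=\theta_j\psi(x)$. By symmetry, the normalizer of this tilt is the Gaussian mean of $\cosh(\tau_j\sin y)$, which lies in $[1,e^{\tau_j^2/2}]$. The product of the normalizers lies in $[1,e^{1/2}]$. Hence the marginal density of $x$ is at least
$$e^{-1/2}\,e^{-U(x)}\Big/\int e^{-U}.\tag{8}$$
Each tilted density is at least $e^{-2}$ times the Gaussian density, so $\mathrm{Var}(\sin y_j\mid x)\in[c',1]$ for an absolute $c'>0$. Moreover $|\mathbb E[\sin y_j\mid x]|\le|\tau_j|$, because this mean vanishes at $\tau_j=0$ and its derivative in $\tau_j$ is the variance.

For a unit vector $u\in\mathbb R^r\times\{0\}$,
$$\mathrm{Var}(u^\top T)=\mathbb E\Big[\psi^2\sum_ju_j^2\,\mathrm{Var}(\sin y_j\mid x)\Big]+\mathrm{Var}\Big(\psi\sum_ju_j\,\mathbb E[\sin y_j\mid x]\Big).$$
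This is at most $(3/8)^2+(3/8)^4\le1$. By (8) and the evenness of $U$, the event $x\ge0$ has probability at least $e^{-1/2}/2$. So the first term is at least $c'e^{-1/2}/128$. This proves A1.

*Mass.* We have $U(M+w)=(M+w)^2/2+gw^2/2\le5M^2/2$ and $U'(M+w)=M+w+gw\le3M\sqrt g$. So $U\le5M^2/2+7/2$ on an interval of length $1/(M\sqrt g)$ ending at $-M-w$. Since $\int e^{-U}\le\sqrt{2\pi}$ and $M\le e^{M^2/2}$, (8) gives
$$p_\theta(S)\ge\frac{e^{-4}}{\sqrt{2\pi}}\cdot\frac{e^{-5M^2/2}}{M\sqrt g}\ge\frac{\alpha_0\,e^{-3(M^2-1)}}{\sqrt g}.\qquad\square$$

### B.2 Proof of Lemma 3.7

For $|\theta|\le1$, the density is Gaussian and its precision matrix has eigenvalues in $[1/2,3/2]$. We have $x\sim\mathcal N(0,\sigma^2)$ with $\sigma^2=(1-|\theta|^2/4)^{-1}\in[1,4/3]$. Also $y=x\theta/2+\zeta$, where $\zeta$ is an independent standard Gaussian vector.

Here $T=xy/2$. For a unit vector $u$, both before and after truncation,
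$$\mathrm{Var}(u^\top T)=\tfrac14\,\mathbb E x^2+\tfrac1{16}(u^\top\theta)^2\,\mathrm{Var}(x^2).$$
Before truncation this lies in $[1/4,1]$. After truncation it is at most $9\alpha^2/4+(3\alpha)^4/16\le3\alpha^2$. Finally, the density of $x$ exceeds $1/5$ on $[-1,1]$, so $p_\theta(S)\ge6\alpha/5$. □

## C Proofs for the Algorithm

Write $\mu^*=\mathbb E_{p_{\theta^*}}T$ and $\mu_S=\mathbb E_{p^S_{\theta^*}}T$.

### C.1 Proof of Lemma 3.8

We first bound the cost of rejection sampling. Let $\theta\in\Theta$, $\eta=\rho/(2R)\le1/2$ and $\theta'=\theta^*-\eta(\theta-\theta^*)\in\Theta$. Convexity of $A_S$ and the inequality $A_S\le A$ give $(1+\eta)A_S(\theta^*)\le\eta A_S(\theta)+A(\theta')$. By A1,
$$\eta A(\theta)+A(\theta')-(1+\eta)A(\theta^*)\le\tfrac L2\,\eta(1+\eta)(2R)^2\le3\eta LR^2 .$$
Combining the two yields
$$p_\theta(S)\ge e^{-3LR^2}\alpha^{1+2R/\rho}.$$
So one draw $z\sim p^S_\theta$ takes $\mathrm{poly}(1/\alpha)$ oracle calls in expectation.

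Given the data, $T(z)-\overline T$ is an unbiased estimate of $\nabla f_1(\theta)$. Its second moment is at most
$$\frac{2(kL+4L^2R^2)}{p_\theta(S)}+2|\overline T-\mu^*|^2 .$$
Since $\mathbb E|\overline T-\mu^*|^2\le kL/\alpha$, with probability at least $0.999$ this is bounded on all of $\Theta$ by a known $\Gamma^2=\mathrm{poly}(k,1/\alpha)$.

For a convex function on a domain of diameter $2R$, with unbiased gradients of second moment at most $\Gamma^2$, averaged projected SGD has expected excess value $O(R\Gamma/\sqrt j)$ after $j$ steps [14]. By Markov's inequality, polynomially many steps reach the required accuracy with probability at least $0.999$.

Step 3 is the same, using $T(z)-\overline T'$ with $z\sim p_\theta$. Both feasible sets are balls in affine subspaces, so the projections are explicit. □

### C.2 A Tail Bound

Let $x,x'$ be independent draws from $p^S_{\theta^*}$, and let $Y=T(x)-T(x')$. For $|v|\le\rho$, A0 and A1 give $\mathbb E_{p_{\theta^*}}e^{v^\top(T-\mu^*)}\le e^{L\rho^2/2}$. Since $p^S_{\theta^*}\le p_{\theta^*}/\alpha$, it follows that
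$$\mathbb E\,e^{v^\top Y}\le e^{L\rho^2}/\alpha^2 .$$
By Jensen's inequality, the same bound holds with $T(x)-\mu_S$ in place of $Y$.

Let $Z$ be $v^\top Y$ or $v^\top(T(x)-\mu_S)$, where now $|v|\le\max\{1,2R\}$. Then $\mathbb P(|Z|>s)\le O(\alpha^{-2})e^{-\Omega(s)}$. As $\delta\le\alpha^2/4$, a large enough constant in the definition of $\Lambda$ ensures that $\Lambda\ge1$ and
$$\mathbb E\big[Z^2\mathbf 1\{|Z|>\Lambda\}\big]\le\mathbb E\big[Z^4\mathbf 1\{|Z|>\Lambda\}\big]\le\delta.\tag{9}$$

### C.3 Proof of Lemma 3.9

Fix $u$ with $\theta^*+u\in\Theta$. Put $Z=u^\top(T(x)-\mu_S)$, $\sigma^2=u^\top\Sigma_Su$ and $\xi=\overline T-\mu_S$. Then
$$f_1(\theta^*+u)-f_1(\theta^*)=\log\mathbb Ee^Z-u^\top\xi .$$
We have $e^z\ge1+z+\frac13z^2\mathbf 1\{|z|\le1\}$ for all real $z$, and $\log(1+y)\ge3y/4$ on $[0,1/3]$. Jensen's inequality, $\mathbb EZ=0$ and (9) therefore give
$$\log\mathbb Ee^Z\ge\Lambda\log\mathbb Ee^{Z/\Lambda}\ge\frac{\mathbb E[Z^2\mathbf 1\{|Z|\le\Lambda\}]}{4\Lambda}\ge\frac{\sigma^2-\delta}{4\Lambda}.$$

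The vector $\xi$ lies in the range of $\Sigma_S$ almost surely, and $\mathbb E[\xi^\top\Sigma_S^{+}\xi]\le k/N$, where $\Sigma_S^+$ is the pseudoinverse. So with probability at least $0.999$, simultaneously for all $u$,
$$u^\top\xi\le\sigma\sqrt{1000k/N}\le\sigma\sqrt\delta/\Lambda .$$
If Step 1 also succeeds, take $u=\theta_1-\theta^*$. The inequalities above give $\sigma^2\le5\delta+4\sigma\sqrt\delta$, that is, $\sigma\le5\sqrt\delta$. □

### C.4 Proof of Lemma 3.10

We use the following case of Oliveira's lower-tail theorem [15]. Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y$ in dimension at most $k$, with finite fourth moments and $\mathbb E(v^\top Y)^4\le H\,(\mathbb E(v^\top Y)^2)^2$ for all $v$. If $N\ge C''Hk$, for an absolute constant $C''$, then with probability at least $0.999$,
$$\frac1N\sum_iY_iY_i^\top\succeq\frac12\,\mathbb E\,YY^\top .$$

There is nothing to prove if $r=k$. Otherwise, Theorem 3.1(a) gives a fixed subspace $\mathcal G$ of dimension $k-r$ on which $\Sigma_S\succeq c_1\lambda\alpha^2I$. For a unit vector $v\in\mathcal G$, (9) and $\delta\le\alpha^2$ give
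$$\mathbb E(v^\top Y)^4\le\Lambda^2\,\mathbb E(v^\top Y)^2+\delta\le O(\Lambda^2/\alpha^2)\,\big(\mathbb E(v^\top Y)^2\big)^2 .$$
Since $N\ge C'k\Lambda^2/\alpha^2$, the theorem applies to the projection of $Y$ onto $\mathcal G$. It shows that $v^\top\widehat\Sigma v\ge\frac12c_1\lambda\alpha^2|v|^2$ for all $v\in\mathcal G$.

By the Courant–Fischer theorem, the $k-r$ largest eigenvalues of $\widehat\Sigma$ are at least $\frac12c_1\lambda\alpha^2$. Their eigenvectors span $E^\perp$, which proves the lemma. □
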